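# Non-monotone minimax-regret treatment rules in highly unbalanced designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment rule is monotone if more successes for a treatment never make that treatment less likely to be chosen. Masten (2023) computed minimax-regret rules for two treatments with binary outcomes and small unequal samples, and all of them were monotone. This paper shows that the pattern does not persist. I first fix one sample size at any $m\ge1$ and let the other, $N$, grow. For all large $N$, every minimax-regret rule switches from choosing the second treatment for sure to rejecting it for sure at least $c\sqrt N$ times as that treatment's success count rises, where $c>0$ depends on $m$. I then study the case $m=1$. There monotonicity already fails at $N=6$, the first design beyond those Masten reports. For large $N$ the minimax rule is unique, the order $\sqrt N$ is exact, and minimax regret equals $(5\sqrt5-11)/2+e^{-(\kappa+o(1))N}$ with $\kappa\approx0.302$. The best monotone rule is strictly worse, but its maximum regret satisfies the same formula.

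## 1 Introduction

A planner who runs a trial must eventually choose a treatment. Following Wald (1950) and Manski (2004), a large literature recommends making this choice by minimizing maximum regret. With two treatments, binary outcomes and equal sample sizes, the recommendation is simple: choose the treatment with more successes (Schlag, 2006; Stoye, 2009). With unequal sample sizes no general formula is available.

Masten (2023, section 3.3) solved five unbalanced designs numerically. Four of them have one observation of the first treatment and between two and five of the second. He observed that in each solution the probability of choosing the second treatment rises with its success count. He also suggested that optimal rules may resemble beta-prior Bayes rules, which share this property, and he raised the possibility of many different optimal rules.

In this paper, I show how far these observations extend. In the first part, the first sample has any fixed size $m\ge1$ and the second has a large size $N$. I prove that every minimax-regret rule reverses itself at least a constant times $\sqrt N$ times. At each reversal the rule chooses the second treatment with probability one, and then rejects it with probability one after seeing more successes for it. The data on the first treatment are the same in both cases.

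In the second part, I take $m=1$. I show that no monotone rule is optimal when $N=6$, one observation past the end of Masten's table. For large $N$, I show that the optimal rule is unique and has order $\sqrt N$ reversals. I also find the exact exponential rate at which its maximum regret approaches the limiting value, and I show that a monotone rule attains this rate.

Earlier exact results point toward monotonicity. When one success probability is known, threshold rules form an essentially complete class (Karlin & Rubin, 1956; also see Manski & Tetenov, 2007), and Stoye (2009) derives the minimax-regret threshold. With two normal estimates, choosing the larger one is optimal even if the variances differ (Hirano & Porter, 2009; Joo, 2025). The work closest to mine is Guggenberger and Huang (2025). They solve the case where one sample is empty, and they approximate optimal rules for unequal samples by fictitious play. Minimax-regret rules are known to have other awkward features, such as multiplicity under partial identification (Montiel Olea, Qiu & Stoye, 2023) and dependence on the realized allocation under random assignment (Lim & Park, 2026). I am not aware of an earlier proof that they must be non-monotone in the point-identified two-sample problem.

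The proofs combine the usual game between the planner and nature with two ways of counting zeros: Descartes' rule of signs and a growth bound for analytic functions. I borrow this combination from work on discrete extremal distributions by Dytso, Yagli, Poor and Shamai (2020) and Polyanskiy and Wu (2020).

## 2 Reversals when one sample is much larger than the other

When $N$ is large, the planner nearly knows the second treatment's success probability. If she knew it exactly, she would sometimes need to randomize. In a finite sample she can randomize with a coin, or she can use the noise in the large sample, which has scale $\sqrt N$. Informally, the result of this section says that exact optimality forces her to use the noise.

Section 2.1 gives the setup. Section 2.2 describes the limit problem, and section 2.3 describes least favorable priors. Section 2.4 states the main result. Proofs are in appendix A.

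### 2.1 Setup

Treatments 1 and 2 have unknown success probabilities $(a,b)\in[0,1]^2$. We observe independent counts $X\sim\mathrm{Bin}(m,a)$ and $Y\sim\mathrm{Bin}(N,b)$. Write their probability mass functions as $f_i(a)$ and $B_j(b)$. Throughout, $m\ge1$ is fixed.

A *rule* is an array $\lambda=(\lambda_{ij})$, where $\lambda_{ij}\in[0,1]$ is the probability of choosing treatment 2 when $(X,Y)=(i,j)$. Let
$$\Lambda_i(b)=\sum_j\lambda_{ij}B_j(b),\qquad \Lambda(b)=(\Lambda_0(b),\dots,\Lambda_m(b)).$$
For $p\in[0,1]^{m+1}$ define
$$\beta_p(a)=\sum_ip_if_i(a),\qquad r(p;a,b)=(b-a)_+-(b-a)\beta_p(a).$$
The regret of $\lambda$ is $R(\lambda;a,b)=r(\Lambda(b);a,b)$. A rule is *minimax* if it attains
$$V_N=\min_\lambda\max_{a,b}R(\lambda;a,b).$$
The problem is unchanged by *reflection*, which exchanges success and failure and also swaps the two actions. Reflection sends $(a,b)$ to $(1-a,1-b)$ and $\lambda_{ij}$ to $1-\lambda_{m-i,N-j}$.

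**Definition 1** A rule is *monotone* if $\lambda_{ij}$ is nondecreasing in $j$ for each $i$. A *reversal* in row $i$ is a pair $j<j'$ with $\lambda_{ij}>\lambda_{ij'}$. It is *complete* if $\lambda_{ij}=1$ and $\lambda_{ij'}=0$. A rule *has $s$ reversals* if a single row has $s$ of them with pairwise disjoint intervals $[j,j']$. Complete reversals are counted in the same way.

### 2.2 The limit problem

If $b$ is known, a rule is a vector $p$. Let
$$\bar r(p,b)=\max_a r(p;a,b),\qquad v(b)=\min_p\bar r(p,b),\qquad V=\max_bv(b).$$
For $t\in[0,m+1]$, the *threshold vector* $p^t$ has entries $p^t_i=\min\{1,(t-i)_+\}$. The continuous function
$$e(p)=\max_{i<i'}\min\{1-p_i,\ p_{i'}\}$$
vanishes exactly on the threshold vectors.

**Lemma 1**

1. For $0<b<1$, the function $\bar r(\cdot,b)$ has a unique minimizer, which is a threshold vector.
2. $0<V<0.091$, $V_N\ge V$, and $V_N\to V$.
3. There is a compact interval $I_0\subset(0,1)$ of positive length such that $\bar r(p,b)>V$ for all $b\in I_0$ and all $p\in\{0,1\}^{m+1}$.

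Part 1 is standard. Part 3 says that randomization is needed on a whole interval of values of $b$.

### 2.3 Least favorable priors

Regret is affine in $\lambda$ and continuous in $(a,b)$, so a least favorable prior $\pi$ exists. Average regret depends on the prior through finitely many moments. By Carathéodory's theorem we may therefore take $\pi$ to have finite support, and I do so below.

Every minimax rule $\lambda$ is Bayes against $\pi$. At each support point,
$$R(\lambda;a,b)=V_N\qquad\text{and hence}\qquad|a-b|\ge V.\tag{1}$$
Define
$$\mu_i(b)=\sum_a\pi(a,b)(b-a)f_i(a),\qquad h_i(z)=\sum_{0<b<1}\mu_i(b)\,b^z(1-b)^{N-z}.$$
For $1\le j\le N-1$, the coefficient of $\lambda_{ij}$ in average regret is $-\binom Njh_i(j)$. Therefore
$$\lambda_{ij}>0\ \Rightarrow\ h_i(j)\ge0,\qquad\qquad\lambda_{ij}<1\ \Rightarrow\ h_i(j)\le0.\tag{2}$$

**Lemma 2** Let $\varepsilon=V/(4m)$. For all large $N$, every such prior satisfies $\pi([\varepsilon,1-\varepsilon]^2)\ge\varepsilon$, and no $h_i$ vanishes identically.

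Call $b$ an *upper contact* of $\lambda$ if $R(\lambda;a,b)=V_N$ for some $a>b$. Call it a *lower contact* if this holds for some $a<b$. By (1), $\mu_i(b)<0$ requires an upper contact and $\mu_i(b)>0$ requires a lower contact.

Contacts can be detected algebraically. Consider the polynomials in $a$
$$W_+(a)=u-(a-b)\beta_p(a),\qquad W_-(a)=u-(b-a)(1-\beta_p(a)).$$
Taking discriminants with formal degree $m+1$, put
$$D_+(p,b,u)=W_+(1)\operatorname{Disc}W_+,\qquad D_-(p,b,u)=W_-(0)\operatorname{Disc}W_-.$$
These are polynomials in $(p,b,u)$ that do not depend on $N$. Let
$$F_\pm(b)=D_\pm(\Lambda(b),b,V_N).$$
At an upper contact, $W_+$ with $p=\Lambda(b)$ and $u=V_N$ has either a root at 1 or a multiple root in $(b,1)$. So $F_+$ vanishes at upper contacts. Likewise, $F_-$ vanishes at lower contacts.

**Lemma 3** Fix $u>0$. Only finitely many $b\in(0,1)$ satisfy $D_+(p^t,b,u)=D_-(p^t,b,u)=0$ for some $t\in(0,m+1)$.

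### 2.4 The number of reversals

The next lemma shows that a minimax rule can stay away from the threshold vectors only by reversing itself often.

**Lemma 4** Fix $\eta\in(0,1)$ and a compact interval $I\subset(0,1)$ of positive length. There is $c>0$ such that, for all large $N$, every minimax rule with $e(\Lambda(b))\ge\eta$ on $I$ has at least $c\sqrt N$ complete reversals.

The main result removes the condition on $e$.

**Theorem 1** For every $m\ge1$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$, every minimax rule has at least $c\sqrt N$ complete reversals.

The proof runs as follows. A rule with few complete reversals must randomize at order $N$ sample points. By Descartes' rule, it then has order $N$ alternating upper and lower contacts. This forces both $F_+$ and $F_-$ to be exponentially small on some interval. Lemma 3 then keeps the rule away from the threshold vectors, and lemma 4 supplies the reversals after all.

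**Corollary 1** Fix $m\ge1$. For all large $N$ the following hold.

1. No monotone rule is minimax.
2. Every least favorable prior has at least $c\sqrt N$ support points, where $c>0$ depends only on $m$.
3. If outcomes may have any distribution on $[0,1]$, no minimax-regret rule is nondecreasing in each outcome observed under treatment 2.

### 2.5 Discussion

Theorem 1 applies to every minimax rule, so the reversals cannot be removed by choosing well among several optima. In these designs it rules out the empirical success rule, beta-prior Bayes rules, and every other rule that compares the two treatments through increasing scores. It also bears on the polynomial-system methods that Masten (2023) proposes. A system that gives nature a fixed number of support points cannot describe the equilibrium for all $N$.

The theorem holds $m$ fixed, and its proof gives no explicit $N_0$. It says nothing about samples of comparable size or about three or more treatments.

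## 3 One observation of the first treatment

In this section $m=1$. I first give a small example. I then find the rate of convergence of minimax regret, and I use that rate to show that theorem 1 is sharp.

### 3.1 Setup

Write $x_j=1-\lambda_{0j}$ and $y_j=\lambda_{1j}$. Let $P(b)=\sum_jx_jB_j(b)$ and $Q(b)=\sum_jy_jB_j(b)$. Then
$$R(\lambda;a,b)=\begin{cases}(b-a)\,[(1-a)P+a(1-Q)]&\text{if }a\le b,\\ (a-b)\,[(1-a)(1-P)+aQ]&\text{if }a\ge b.\end{cases}\tag{3}$$

The limit problem is the one-observation case of Stoye's (2009) problem of testing an innovation. Suppose $b\le1/2$ and $Q=0$. The maximum of (3) over $a\ge b$ is $(1-b)^2(1-P)/4$. The maximum over $a\le b$ is increasing in $P$ and equals
$$bP\quad\text{if }P\ge\frac b{1+b},\qquad\qquad\frac{(b+(1-b)P)^2}{4(1-P)}\quad\text{otherwise}.\tag{4}$$
In particular, (4) is at most $\max\{bP,1/12\}$ when $b\le1/3$.

The best threshold equates the two maxima. For $b\le1/3$ this gives $v(b)=b(1-b)^2/(1+b)^2$. For $1/3\le b\le1/2$ it gives
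$$P=P_e(b):=\frac{1-2b}{2-2b},\qquad v(b)=\frac{1-b}8\le\frac1{12}.$$
Reflection gives $v(1-b)=v(b)$. Let $a_*=(\sqrt5-1)/2$. Then $v$ is maximized at $b_*=a_*^3=\sqrt5-2$ and at $1-b_*$, and
$$V=a_*^5=\frac{5\sqrt5-11}2=0.090169\ldots\tag{5}$$

### 3.2 An example with seven subjects

Let $N=6$ and consider the rule in table 1. Suppose treatment 1 fails. This rule then chooses treatment 2 less often after one success than after none.

**Table 1** Probability of choosing treatment 2 when $m=1$ and $N=6$

| | $j=0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $i=0$ | 0.36 | 0.3044 | 1 | 1 | 1 | 1 | 1 |
| $i=1$ | 0 | 0 | 0 | 0 | 0 | 0.6956 | 0.64 |

**Proposition 1** Let $m=1$ and $N=6$. The rule in table 1 has maximum regret below $0.09056$. Every monotone rule has maximum regret above $0.09057$. Hence no monotone rule is minimax.

Appendix B verifies both bounds.

### 3.3 The value and the shape of the optimal rule

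Let $V_N^{\rm mon}$ be the smallest maximum regret among monotone rules. Define
$$d(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t},\qquad\kappa=d(2\sqrt V,\,b_*)\approx0.302.$$

**Theorem 2** Let $m=1$. As $N\to\infty$,
$$V_N=V+e^{-(\kappa+o(1))N}\qquad\text{and}\qquad V_N^{\rm mon}=V+e^{-(\kappa+o(1))N}.$$
For all large $N$, $V<V_N<V_N^{\rm mon}$.

The upper bound uses a truncated linear rule, whose expectation is almost exactly linear in $b$. Stoye (2007) found a related effect with missing outcome data, where extra observations stop helping at a finite sample size. Here the limiting value is approached exponentially fast but is not reached.

**Theorem 3** Let $m=1$. There are constants $c,C>0$ such that, for all large $N$:

1. the minimax rule is unique;
2. it has at least $c\sqrt N$ complete reversals and at most $C\sqrt N$ reversals of any kind;
3. it randomizes at no more than $C\sqrt N$ sample points.

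### 3.4 Discussion

For $m=1$ and large $N$, theorem 3 answers Masten's (2023) question about multiplicity. The criterion selects a single rule, and that rule is deterministic at all but a vanishing fraction of sample points.

Theorem 2 shows that the reversals buy only an exponentially small reduction in maximum regret. So a numerical method with a fixed tolerance need not reveal them, and a planner who insists on monotonicity gives up very little. I have not shown that monotonicity fails for every $N\ge6$. For $m\ge2$, I leave uniqueness, the exact rate and the matching upper bound on reversals open.

## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $m$ and on a fixed $I$ and $\eta$, but not on $N$, the rule or the prior. I use three standard facts.

**(F1)** Let $\theta_1<\dots<\theta_n$, and let $c_1,\dots,c_n$ be real and nonzero. Then $\sum_lc_le^{\theta_lz}$ has at most as many real zeros as $(c_l)$ has sign changes (Pólya & Szegő, 1976, part V, problem 77). This applies to $h_i$, with $\theta=\log(b/(1-b))$.

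**(F2)** Suppose $F$ is analytic with $|F|\le M$ on the disc $|z-x|\le5\rho$, and has $n$ distinct zeros in $|z-x|\le\rho$. Then $|F|\le2^{-n}M$ on the smaller disc. To see this, divide by the $n$ linear factors and apply the maximum principle.

**(F3)** If $x=\operatorname{Re}z\in(0,1)$, then
$$|\Lambda_i(z)|\le(|z|+|1-z|)^N\le\exp\left(\frac{N(\operatorname{Im}z)^2}{2x(1-x)}\right).$$
Hence $|F_\pm|\le Ce^{C\rho^2N}$ on every disc of radius $5\rho\le V/2$ centered in $[V,1-V]$. Here $C$ does not depend on $\rho$.

**Proof of lemma 1** Let $r_+(t,b)$ and $r_-(t,b)$ be the maxima of $r(p^t;a,b)$ over $a\ge b$ and over $a\le b$. Fix $0<b<1$. As $t$ runs through $[0,m+1]$, $r_+$ increases strictly from zero and $r_-$ decreases strictly to zero. They are equal at a single point $t(b)$, which is the unique best threshold. The function $t(b)$ is continuous. Since $r_-\le b$ and $r_+\le1-b$, it extends continuously to $[0,1]$.

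If $p$ is not a threshold vector, choose $t$ with $\beta_{p^t}(b)=\beta_p(b)$. The sequence $p_i^t-p_i$ has exactly one sign change, from positive to negative. By Descartes' rule, $\beta_{p^t}-\beta_p$ is positive on $(0,b)$ and negative on $(b,1)$. It is also positive at 0 if $t<1$, and negative at 1 if $t>m$. Thus $p^t$ has strictly smaller regret than $p$ wherever its own regret is positive. This proves part 1, and it shows that $V>0$.

The planner can discard all but one observation of treatment 1, so (5) gives $V<0.091$. Clearly $V_N\ge V$. For the rule $\lambda_{ij}=p_i^{t(j/N)}$, Bernstein's approximation theorem gives $\Lambda(b)\to p^{t(b)}$ uniformly. Hence $V_N\to V$.

Finally, let $\bar b\in(0,1)$ maximize $v$. By part 1, every $p\in\{0,1\}^{m+1}$ other than $p^{t(\bar b)}$ has $\bar r(p,b)>V$ at $\bar b$, and hence near $\bar b$. Also, $r_-(t(\bar b),b)>r_-(t(\bar b),\bar b)=V$ for $b>\bar b$. So a short interval just to the right of $\bar b$ serves as $I_0$. □

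**Proof of lemma 2** Consider the following rule. It chooses treatment 1 if $Y\le NV/2$ and treatment 2 if $Y\ge N(1-V/2)$. Otherwise it chooses treatment 2 exactly when $X=0$.

Take a support point outside $[\varepsilon,1-\varepsilon]^2$, and recall that $|a-b|\ge V$ there. If $b<\varepsilon$ or $b>1-\varepsilon$, the rule errs with probability $o(1)$. If $a<\varepsilon$, then $b\ge V$ and the error probability is at most $m\varepsilon+o(1)$. If $a>1-\varepsilon$, then $b\le1-V$ and it is at most $\varepsilon+o(1)$. These bounds are uniform. Every rule has average regret at least $V_N$ under $\pi$, so
$$V\le\pi([\varepsilon,1-\varepsilon]^2)+V/4+o(1).$$
This proves the first claim.

Suppose $h_k\equiv0$. By reflection we may assume $k\le m/2$. By (F1), $\mu_k(b)=0$ for all $0<b<1$. For such $b$ and for $i>k$,
$$\frac{\mu_i(b)}{f_i(b)}=\sum_a\pi(a,b)(b-a)\left[\frac{f_i(a)}{f_i(b)}-\frac{f_k(a)}{f_k(b)}\right].$$
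Each term is nonpositive, and the terms from support points with $0<a<1$ are negative. By the first claim, $h_i<0$. So (2) gives $\lambda_{ij}=0$ for all $i>k$ and $1\le j\le N-1$.

At $a=3/4$, Markov's inequality applied to $m-X$ gives $\Pr(X>k)\ge1/2$. Hence $R(\lambda;0.75,0.95)\ge0.1-o(1)$. This contradicts $V_N\to V<0.091$. □

**Proof of lemma 3** Write $t=k+s$ with $k\in\{0,\dots,m\}$ and $s\in[0,1]$. Then $\beta=H+sf$, where $f=f_k$ and $H=\sum_{i<k}f_i$. Reflection sends $(k,s)$ to $(m-k,1-s)$ and exchanges $D_+$ with $D_-$. So assume $k\le m/2$. Then $W_+(1)=u\ne0$. Recall that the discriminant vanishes exactly when there is a multiple complex root or the two leading coefficients both vanish.

*Case $k=0$.* Here $s>0$ and $\beta=s(1-a)^m$. The polynomial $W_+$ has a multiple root only if
$$s=c_mu(1-b)^{-m-1},\qquad c_m=(m+1)^{m+1}/m^m.$$
With this $s$, $W_-(0)=u-b(1-s)$ is a nonzero rational function of $b$. Substituting $1-a=(1-b)w$ gives
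$$W_-=(w-1)\,[\varphi(w)-(1-b)],\qquad\varphi(w)=\frac u{w-1}+c_muw^m.$$
So $W_-$ has a multiple root only if $1-b$ is one of the finitely many critical values of $\varphi$. Hence only finitely many $b$ qualify.

*Case $1\le k\le m/2$.* Now $W_-(0)=u$ as well. Allow $(b,s)$ to be complex. We have
$$\beta'=-m\,a^{k-1}(1-a)^{m-k-1}\left[(1-s)\tbinom{m-1}{k-1}(1-a)+s\tbinom{m-1}{k}a\right].\tag{6}$$
The bracket is never the zero polynomial, so $\deg W_\pm\ge m$. Thus the algebraic set $\mathcal C_\pm=\{(b,s):D_\pm=0\}$ consists of the pairs for which $W_\pm$ has a multiple root. I show that $\mathcal C_+$ is an irreducible curve and is not contained in $\mathcal C_-$. The intersection is then finite.

The set $\mathcal C_+$ is the image of
$$\Gamma=\{(a,s):E(a,s)=0,\ \beta\ne0\},\qquad E=\beta^2+u\beta',$$
under the map $(a,s)\mapsto(a-u/\beta,\,s)$. The polynomial $E$ is quadratic in $s$, with leading coefficient $f^2$. The identity $a(1-a)f_i'=(i-ma)f_i$ gives
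$$a(1-a)(Hf'-fH')=f\sum_{i<k}(k-i)f_i.\tag{7}$$
It follows that the discriminant of $E$ in $s$ equals $[f/(a(1-a))]^2$ times
$$u^2(k-ma)^2+4ua(1-a)\sum_{i<k}(k-i)f_i(a).$$

Suppose this last polynomial equals $S^2$. Then $\deg S\le m/2+1$. The product of the two factors $S\pm u(k-ma)$ is nonzero and is divisible by $(1-a)^{m-k+2}$. The factors do not both vanish at $a=1$. So one of them has degree at least $m-k+2\ge m/2+2$, which is impossible. Hence $E$ is irreducible over $\mathbb C(a)$.

A factor of $E$ that depends only on $a$ must divide $f^2$. By (6), $E(0,s)$ is not identically zero. So $E$ is a power of $1-a$ times an irreducible polynomial. The line $a=1$ misses $\Gamma$, since $\beta(1)=0$. Therefore $\Gamma$ is irreducible, and so is its image $\mathcal C_+$.

By (6), the polynomial $E/(1-a)^{m-k-1}$ reduces at $a=1$ to a nonzero multiple of $s$. The implicit function theorem gives solutions of $E=0$ with $a\uparrow1$ and $s\to0$. Along them $\beta\to0$. Also $\beta\ne0$, since otherwise $\beta'=0$ too and the left side of (7) would vanish. Thus $\mathcal C_+$ contains a sequence with $s\to0$ and $|b|\to\infty$.

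Suppose $\mathcal C_-$ contains such a sequence, and write $\gamma_s=1-\beta$. The multiple root $a$ of $W_-$ satisfies
$$\gamma_s(a)=\frac u{b-a},\qquad\gamma_s(a)^2=u\gamma_s'(a).$$
By (6), $\gamma_0$ has degree exactly $m$. So the second equation keeps $a$ bounded. Any limit point of $a$ is then a common zero of $\gamma_0$ and $\gamma_0'$. By (6) and $\gamma_0(1)=1$, it must be 0.

Now $\gamma_s(a)/a^k$ is a polynomial in $(a,s)$ that is nonzero at the origin. Hence $\gamma_s'/\gamma_s=k/a+O(1)$ diverges. But the two displayed equations give $\gamma_s'/\gamma_s=1/(b-a)\to0$, a contradiction. □

**Blocks.** The next two proofs use the following construction. Given $I$ and $\eta$, let $\ell=\sqrt{N/\eta}$. Place as many centers $x$ as possible in the interval $NI$, spaced $10\ell$ apart. The intervals $[x-\ell,x+\ell]$ are the *blocks*. Their number is of order $\sqrt N$, and for large $N$ they lie in $[1,N-1]$.

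When $b=x/N$, Chebyshev's inequality puts $Y$ in the block with probability at least $1-\eta/4$. Also, $B_j(b)\le C/\sqrt N$ for all $j$. Counting integers $j$ in the block, we get
$$\begin{aligned}\Lambda_i(x/N)\ge\eta\ &\Rightarrow\ \#\{j:\lambda_{ij}>0\}\ge c\sqrt N,\\ \Lambda_i(x/N)\le1-\eta\ &\Rightarrow\ \#\{j:\lambda_{ij}<1\}\ge c\sqrt N.\end{aligned}\tag{8}$$

Call a block *split* if some row takes both of the values 0 and 1 on it. Any two blocks split by the same row yield a complete reversal. So $s$ split blocks yield at least $s/(2m+2)-1$ complete reversals.

**Proof of lemma 4** For each pair $i<i'$, define
$$G(z)=\sum_{a}\sum_{0<b<1}\pi(a,b)\,|b-a|\,\big(f_i(a)+f_{i'}(a)\big)\,b^z(1-b)^{N-z}.$$
The function $\psi=\log G$ is convex on $[0,N]$. By lemma 2 and (1), $-CN\le\psi\le0$ there. So $|\psi'|\le C$ on an interval that contains all the enlarged blocks $[x-5\ell,x+5\ell]$.

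The increments of $\psi'$ over the enlarged blocks therefore sum to at most $C$. Both $\ell$ and the number of blocks are of order $\sqrt N$. Hence at least half of the blocks satisfy
$$\ell\,[\psi'(x+5\ell)-\psi'(x-5\ell)]\le C$$
for all pairs at once. It suffices to show that each such block is split.

Fix such a block. Choose $i<i'$ with $\Lambda_i(x/N)\le1-\eta$ and $\Lambda_{i'}(x/N)\ge\eta$. Let $\theta_0=\psi'(x)$ and $\nu(z)=G(x)e^{\theta_0(z-x)}$. By convexity,
$$1\le G(y)/\nu(y)\le C\qquad\text{for real }y\text{ with }|y-x|\le5\ell.\tag{9}$$
Consequently $|h_i/\nu|$ and $|h_{i'}/\nu|$ are at most $C$ on the complex disc $|z-x|\le5\ell$.

For real $y$ in the block, let $\mathbb E_y$ denote the average over $(a,b)$ with weights proportional to the terms of $G(y)$. Write $\theta=\log(b/(1-b))$ and $b_0=1/(1+e^{-\theta_0})$. By (9), $\mathbb E_ye^{\pm\ell(\theta-\theta_0)}\le C$. So the event $|b-b_0|\le V/2$ has weight $1-o(1)$, uniformly in $y$. On this event, (1) shows that $|b_0-a|\ge V/2$ and that $b_0-a$ has the same sign as $b-a$.

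The ratio $q=f_{i'}/(f_i+f_{i'})$ extends to a continuous, strictly increasing map of $[0,1]$ onto itself. Put $q_0=q(b_0)\in(0,1)$. For large $N$ and all real $y$ in the block,
$$q_0h_i(y)-(1-q_0)h_{i'}(y)=G(y)\,\mathbb E_y\big[\operatorname{sgn}(b-a)\,(q(b_0)-q(a))\big]\ge c\,\nu(y).\tag{10}$$

Let $A$ be the set of integers in the block with $\lambda_{ij}<1$, and let $A'$ be the set with $\lambda_{i'j}>0$. By (8), each has at least $c\sqrt N$ elements. By (2) and (10), we have $\lambda_{i'j}=0$ on $A$ and $\lambda_{ij}=1$ on $A'$.

Suppose the block is not split. Then row $i$ is strictly between 0 and 1 on $A$, and so is row $i'$ on $A'$. By (2), both $h_i$ and $h_{i'}$ have at least $c\sqrt N$ zeros in the block. By (F2), $h_i(x)/\nu(x)$ and $h_{i'}(x)/\nu(x)$ are $O(2^{-c\sqrt N})$. This contradicts (10) for large $N$. □

**Proof of theorem 1** Suppose not. Then along some sequence $N\to\infty$ there are minimax rules with $o(\sqrt N)$ complete reversals.

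*Step 1: the rules randomize often.* We have $\bar r(\Lambda(b),b)\le V_N\to V$. By lemma 1 and compactness, there is $\eta>0$ with the following property. For large $N$, every $b\in I_0$ has a row $i$ with $\eta\le\Lambda_i(b)\le1-\eta$.

Form the blocks for $I_0$ and $\eta$. Only $o(\sqrt N)$ of them are split. In each of the others, the row attached to the center omits the value 0 or omits the value 1. By (8), that row has at least $c\sqrt N$ entries strictly between 0 and 1 in the block. Summing over blocks, some row $k$ has at least $c_1N$ such entries with $1\le j\le N-1$, where $c_1>0$ is fixed.

*Step 2: there are many contacts.* By (2), $h_k$ has at least $c_1N$ zeros. By lemma 2 it is not identically zero. So (F1) gives points $b_0<\dots<b_S$, with $S\ge c_1N$, that are alternately upper and lower contacts. Lower contacts are at least $V$, and upper contacts are at most $1-V$. Hence $b_1,\dots,b_{S-1}$ lie in $[V,1-V]$.

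*Step 3: both $F_+$ and $F_-$ are small on an interval.* Divide $[V,1-V]$ into intervals of equal length $2\rho$. One of them, $I_1$, contains at least $\rho(S-1)-1$ contacts of each type. By (F2) and (F3),
$$\max_{I_1}|F_\pm|\le C\exp\big(C\rho^2N-c_1\rho N\log2\big).$$
Fix $\rho$ so small that the right side tends to zero. Pass to a subsequence along which $I_1$ does not change.

*Step 4: the rules stay away from thresholds.* Choose a compact interval $I$ of positive length in the interior of $I_1$ that avoids the finite set of lemma 3 for $u=V$. I claim that $e(\Lambda(b))$ is bounded away from zero on $I$ for large $N$.

Otherwise $(\Lambda(b),b)$ has a limit point $(p^t,b)$ with $b\in I$. It satisfies $\bar r(p^t,b)\le V$ and, by step 3, $D_\pm(p^t,b,V)=0$. We cannot have $t=0$ or $t=m+1$, because the maximum regrets of those vectors are $b>V$ and $1-b>V$. So this limit point contradicts the choice of $I$.

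Lemma 4 now gives at least $c\sqrt N$ complete reversals, a contradiction. □

**Proof of corollary 1** Part 1 is immediate. For part 2 we need only consider priors with finite support. By (2), each reversal with $1\le j<j'\le N-1$ gives a zero of $h_i$ in $[j,j']$. Now apply theorem 1, lemma 2 and (F1).

For part 3, Schlag's (2003) binary randomization replaces each outcome by a Bernoulli draw with that mean. It shows that the problem with outcomes in $[0,1]$ also has value $V_N$. Take a minimax rule for that problem and average it over the binary samples with given success counts. The resulting array $\lambda$ is minimax for binary outcomes. If the original rule were nondecreasing in each outcome under treatment 2, then $\lambda$ would be monotone. □

**Proof of theorem 2** Let
$$L(b)=1-\frac{4V}{(1-b)^2},\qquad U(b)=\frac Vb,$$
and let $b_1=1-2\sqrt V\approx0.399$ be the zero of $L$ in $(0,1)$.

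*Lower bound.* Take a minimax rule. Put weight $1-a_*$ on the state $(0,b_*)$ and weight $a_*$ on $(a_*,b_*)$. By (3), average regret is $V+a_*^4Q(b_*)$. Together with the reflected calculation, this gives
$$\max\{Q(b_*),\,P(1-b_*)\}\le a_*^{-4}(V_N-V).\tag{11}$$

Fix $0<b<b_1$. Taking $a=(1+b)/2$ in (3) gives $P(b)\ge L(b)-o(1)$, and $L(b)>0$. So the indices with $|j/N-b|\le N^{-1/3}$ contribute at least $L(b)/2$ to $P(b)$ for large $N$. For those indices,
$$B_j(1-b_*)/B_j(b)=e^{-N(d(b,1-b_*)+o(1))}.$$
Hence $P(1-b_*)\ge e^{-N(d(b,1-b_*)+o(1))}$. Let $b\uparrow b_1$ and note that $d(b_1,1-b_*)=\kappa$. Then (11) gives $V_N-V\ge e^{-(\kappa+o(1))N}$.

*Upper bound.* The function $L$ is strictly concave and $U$ is strictly convex. They touch at $b_*$, with common tangent
$$T(b)=\frac V{b_*}\Big(2-\frac b{b_*}\Big).$$
So $L<T<U$ away from $b_*$. Fix $b_1<\tau'<\tau<0.45$, and set
$$x_j=(\alpha_N-\alpha_N'\,j/N)\,\mathbb 1(j\le\tau N),\qquad y_j=x_{N-j}.$$

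Without the indicator, $P(b)$ would equal $\alpha_N-\alpha'_Nb$. On $[0,\tau']$, the indicator changes $P$ and its first two derivatives by exponentially small amounts. We can therefore choose the two coefficients so that $P-T$ has a double zero at $b_*$. Then $P\to T$ in $C^2[0,\tau']$. Since $T$ is decreasing and $0<T<1$ on $[0,\tau]$, this defines a monotone rule for large $N$.

For large $N$ we have $L\le P\le U$ on $[0,\tau']$. Near $b_*$ this follows by comparing second derivatives, and elsewhere it follows from uniform convergence. On $[\tau',1/2]$ we have $L<0\le P\le T_++o(1)$. The rule is invariant under reflection, so it suffices to bound regret for $b\le1/2$.

Suppose $a\le b$. Regret is then at most (4). For $b\le1/3$ this is at most $\max\{bP,1/12\}\le V$. On $[1/3,1/2]$ we have $T_+\le P_e$, because $P_e$ is concave and nonnegative and exceeds $T$ at both endpoints. So regret there is at most $1/12+o(1)<V$.

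Suppose $a\ge b$. Regret is then at most $(1-b)^2(1-P)/4+Q(b)$. The first term is at most $V$. For any small fixed $\gamma>0$, it is bounded away from $V$ on $[b_*+\gamma,1/2]$, where $Q\to0$ uniformly. For $b\le b_*+\gamma$, Chernoff's bound gives
$$Q(b)\le\Pr(Y\ge(1-\tau)N)\le e^{-Nd(1-\tau,\,b_*+\gamma)}.$$
Letting $\tau\downarrow b_1$ and $\gamma\downarrow0$ gives $V_N^{\rm mon}-V\le e^{-(\kappa+o(1))N}$.

Finally, the monotone rules form a compact set, so $V_N^{\rm mon}$ is attained. Theorem 1 then gives $V_N<V_N^{\rm mon}$ for large $N$. □

**Proof of theorem 3** *Part 1.* Let $\lambda$ and $\lambda'$ be minimax, and put $\Delta_i=\Lambda_i-\Lambda'_i$. The difference of their regrets is
$$-(b-a)\,[(1-a)\Delta_0(b)+a\Delta_1(b)].$$
It vanishes at each support point $(a,b)$ of $\pi$. If $0<a<1$, its derivative in $a$ vanishes too, since both regrets are maximized there. Thus $\Delta_0(b)=0$ at each support point with $a<1$. In particular, $\Delta_0(b)=0$ whenever $\mu_0(b)\ne0$.

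Let $n$ be the number of $b\in(0,1)$ with $\mu_0(b)\ne0$. By lemma 2, $n\ge1$. By (F1), $h_0$ has at most $n-1$ zeros.

The two rules can differ in row 0 only at zeros of $h_0$. For $1\le j\le N-1$ this follows from (2). For $j=0$ there are two cases. If $\mu_0(0)=0$, then (2) also holds at $j=0$. If $\mu_0(0)\neq0$, then $\lambda_{00}-\lambda'_{00}=\Delta_0(0)=0$. The case $j=N$ is the same.

So $\Delta_0(b)/(1-b)^N$ is a polynomial in $b/(1-b)$ with at most $n-1$ terms and at least $n$ positive roots. By Descartes' rule it is zero. Reflection gives $\Delta_1=0$.

*Parts 2 and 3.* The lower bound is theorem 1. For the upper bounds, it suffices to show that any increasing sequence of alternating upper and lower contacts has $O(\sqrt N)$ terms. Indeed, lemma 2 and (F1) then show that each $h_i$ has $O(\sqrt N)$ zeros. By (2), each reversal or randomized entry away from $j\in\{0,N\}$ requires such a zero.

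All but two terms of an alternating sequence lie in $[V,1-V]$. By reflection, it suffices to count those in $[V,1/2]$.

For $j\le0.55N$ we have $d(j/N,b_*)\le0.27<\kappa$. Also $B_j(b_*)\ge e^{-Nd(j/N,b_*)}/(N+1)$. So (11) and theorem 2 give $y_j\le e^{-cN}$ for these $j$. It follows that $Q(b)=O(e^{-cN})$ uniformly for $b\le1/2$. Writing $s=1-P(b)$, we obtain
$$F_\pm(b)=\delta_\pm(s,b)+O(e^{-cN}),\qquad\delta_\pm(s,b):=D_\pm((s,0),b,V).$$
With $s_0(b)=4V/(1-b)^2$, direct calculation gives
$$\delta_+=V(1-b)^2\,s\,(s-s_0(b)),\qquad\delta_-=(V-b+bs)\big[(1-s+bs)^2-4sV\big].$$

Consider the rational function
$$\sigma(b)=\delta_-(0,b)\,\delta_-(s_0(b),b)=(V-b)\big(V-b+bs_0(b)\big)\Big(1-\frac{8V}{1-b}\Big).$$
It has a finite, nonempty zero set $Z$ in $[V,1/2]$. On that interval $|\sigma(b)|\ge c\operatorname{dist}(b,Z)^C$. Since $\delta_-$ is Lipschitz in $s$,
$$\begin{aligned}|\sigma(b)|&\le\big(|\delta_-(s,b)|+C|s|\big)\big(|\delta_-(s,b)|+C|s-s_0(b)|\big)\\&\le C\big(|F_+(b)|+|F_-(b)|+e^{-cN}\big).\end{aligned}$$

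Divide $[V,1/2]$ into equal intervals $J$ with length of order $N^{-1/2}$. Suppose $J$ contains $n_J$ terms of the alternating sequence. Then $F_+$ and $F_-$ each have at least $\lfloor n_J/2\rfloor$ zeros in $J$. By (F2) and (F3),
$$\max_J|\sigma|\le C2^{-n_J/2}+Ce^{-cN}.$$
On the other hand, $\max_J|\sigma|\ge c\,(\operatorname{dist}(J,Z)+N^{-1/2})^C$, which is much larger than $e^{-cN}$. Therefore
$$n_J\le C+C\log\frac1{\operatorname{dist}(J,Z)+N^{-1/2}}.$$
The logarithm is integrable at zero, so $\sum_Jn_J=O(\sqrt N)$. □

## B Verification of the example

This appendix proves proposition 1. Numerical values are rounded evaluations of the displayed functions.

**Monotone rules.** Let $w=0.35591$. Put mass $w/2$ on each of the states $(0,0.235)$ and $(1,0.765)$. Put mass $(1-w)/2$ on each of $(5/8,1/4)$ and $(3/8,3/4)$. By (3), average regret equals
$$\frac9{64}(1-w)+\frac12\sum_{j=0}^6(x_j+y_{6-j})\gamma_j,$$
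where
$$\gamma_j=0.235\,w\,B_j(0.235)-\frac3{64}(1-w)\big[3B_j(1/4)-5B_j(3/4)\big].$$
We have $\gamma_0=0.0006804$, $\gamma_1=-0.0006792$ and $\gamma_2=0.0018$. For $j\ge3$ the bracket is negative, so $\gamma_j>0$. Thus all partial sums of $(\gamma_j)$ are positive.

For a monotone rule, $x_j+y_{6-j}$ is nonnegative and nonincreasing in $j$. Summation by parts shows that the sum is nonnegative. So maximum regret is at least $9(1-w)/64>0.09057$.

**The rule in table 1.** Here
$$P(b)=(1-b)^5(0.64+3.5336b),\qquad Q(b)=P(1-b),$$
$$P'(b)=(1-b)^4(0.3336-21.2016b),\qquad P''(b)=(1-b)^3(106.008b-22.536).$$
By reflection we may take $b\le1/2$. On this range $Q$ is increasing and convex.

*States with $a\le b$.* For $b\le1/3$, regret is at most $\max\{bP,1/12\}$. On $(0,1/3]$ we have $(\log bP)''\le-9$. At $b=0.239$ we have $bP=0.0905546$ and $|(\log bP)'|<0.006$. Hence $bP<0.090555$.

For $b\ge1/3$, regret is at most $(b+(1-b)P)^2/(4(1-P))$, which increases in both $b$ and $P$. Split $[1/3,1/2]$ at $0.36$, $0.4$ and $0.45$. On the four pieces, $P$ is below $0.24$, $0.206$, $0.16$ and $0.113$, respectively. The bound is then below $0.088$ on each piece.

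*States with $a\ge b$.* Maximizing (3) over all real $a$ gives
$$4R\le(1-b)^2(1-P)+(1-b^2)Q+\frac{Q^2}{1-P-Q}.\tag{12}$$
I show that the right side is below $0.36224=4\times0.09056$ on three intervals.

On $[0,0.2]$ we have $Q\le0.00111$ and $1-P-Q\ge0.3$. So the last two terms of (12) total less than $0.00112$. The function $P$ is concave here, with $P(0)=0.64$, $P(0.1)=0.5866$ and $P(0.2)=0.4413$. Consider the concave function $1-0.361/(1-b)^2$. Its tangent at 0 lies below $P$ at 0 and $0.1$. Its tangent at $0.2$ lies below $P$ at $0.1$ and $0.2$. Hence the function lies below $P$ throughout, so the first term of (12) is at most $0.361$. The total is below $0.36212$.

On $[0.2,0.5]$ we have $1-P-Q\ge1/2$. So (12) is at most
$$\Psi=(1-b)^2(1-P)+(1-b^2)Q+2Q^2.$$
On $[0.2,0.3]$ the following bounds hold:
$$P\ge0.285,\quad P'\le-1.44,\quad P''\ge-0.69,\quad Q\le0.008,\quad Q'\le0.118,\quad Q''\le1.4.$$
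They give
$$\Psi''\le2(1-P)+4(1-b)P'-(1-b)^2P''+Q''+4Q'^2+4QQ''<-0.6.$$
At $b=0.245$ we have $\Psi=0.3622265$ and $|\Psi'|<0.0004$. Hence $\Psi<0.362227$ on $[0.2,0.3]$.

On $[0.3,0.5]$ we have $2Q\le b^2$, so $\Psi\le(1-b)^2(1-P)+Q$. Since $P$ is convex here, the first term is log-concave. At $b=1/3$ it is below $0.3381$, and its logarithmic derivative lies in $(-1.26,-1.25)$. Bound this term by the exponential of the tangent to its logarithm at $1/3$, and add $Q$. The result is a convex upper bound for $\Psi$ that is below $0.361$ at both endpoints. □
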